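\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\po}{\mathrm{PO}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mpc}{\mathrm{MAX\mbox{-}PROD\mbox{-}CSP}}

\begin{document}

\begin{center}
{\Large\bf Approximation Thresholds of Maximum-Product\\[1mm]
Boolean Constraint Satisfaction Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Yamakami studied Boolean constraint satisfaction problems in which unary constraints are free and the product of all constraint values is to be maximized. We determine how well these problems can be approximated in terms of the number $n$ of variables. As in his definition, an instance is a set of constraints, without repetitions. Assume the randomized Satisfiability Hypothesis. For every finite set of nonnegative-rational-valued constraints, either the problem is in PO, or no ratio $2^{\mathrm{poly}(n)}$ is achievable, or the best ratio of a randomized polynomial-time algorithm is
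\[
\exp\bigl(n^k/(\log n)^{j/2+o(1)}\bigr),
\]
where the integers $k\ge2$ and $0\le j\le 2k-3$ can be read from the constraint tables. Every such pair $(k,j)$ occurs. We also classify the problems without free unary constraints, provided that all constraints have arity at least two. There the only further value is $j=2k-2$.

\medskip
\noindent{\bf keywords:} optimization problem, multiplicative measure, constraint satisfaction problem, approximation threshold, Satisfiability Hypothesis
\end{quote}

\section{Approximation Ratios under a Multiplicative Measure}

Since Schaefer's dichotomy theorem \cite{Sch78}, Boolean constraint satisfaction problems (CSPs) have been classified according to the constraints they allow. Creignou \cite{Cre95} and Khanna, Sudan, Trevisan, and Williamson \cite{KSTW01} did this for the maximization of a sum of constraint values. Yamakami \cite{Yam11} replaced the sum by a product. For a set $\FF$ of functions $f:\{0,1\}^k\to\mathbb{Q}^{\ge0}$ of various arities, his problem is the following.

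\medskip
$\mpc(\FF)$:
\begin{itemize}
\item {\sc Instance:} a set $H$ of pairs $\langle f,(x_{i_1},\ldots,x_{i_k})\rangle$ with $f\in\FF$, over Boolean variables $x_1,\ldots,x_n$.
\item {\sc Solution:} an assignment $x\in\{0,1\}^n$.
\item {\sc Measure:} the product of $f(x_{i_1},\ldots,x_{i_k})$ over all members of $H$.
\end{itemize}
In $\mpc^*(\FF)$, arbitrary unary constraints may be used as well. Since $H$ is a set, a constraint of arity $k$ occurs at most $n^k$ times. This makes it meaningful to ask for a ratio that depends only on $n$.

The main theorem of \cite{Yam11} sorts the problems $\mpc^*(\FF)$ into three categories by approximation-preserving reductions. It does not say which ratios are attainable. Exact optimization is understood through the dichotomy of Cohen, Cooper, Jeavons, and Krokhin \cite{CCJK06}, which applies after taking logarithms.\footnote{In particular, log-supermodular constraints are tractable. They include the intermediate category of \cite{Yam11}, and also the constraint $2^{xyz}$, which that paper assigns to its hardest category. The latter assignment is incorrect unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We use only the definitions of \cite{Yam11}.}
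If all constraints are positive and have arity at most $k$, then the additive scheme of Mathieu and Schudy \cite{MS08} for dense CSPs gives the ratio $2^{O(n^k/\sqrt{\log n})}$. The lower bounds for such schemes in \cite{FLP16,JKR19} concern particular problems and do not match this ratio. The schemes also do not handle zero values, since a single violated constraint then destroys the whole product.

We find the best ratio for all of these problems, zero values included. Our lower bounds assume the \emph{randomized Satisfiability Hypothesis} (rSH): for no $\varepsilon>0$ can 3SAT on formulas of size $m$ be solved in randomized time $2^{O(m^{1-\varepsilon})}$. The hypothesis goes back to Stearns and Hunt \cite{SH90}, and it is not affected by the recent refutations of the Exponential Time Hypothesis; see \cite{MIT26}.

\begin{theorem}\label{main}
Let $\FF$ be a finite set of nonnegative-rational-valued constraints. Let $\Pi=\mpc^*(\FF)$ and $\tau=\tau^*(\FF)$. Alternatively, if all members of $\FF$ have arity at least two, let $\Pi=\mpc(\FF)$ and $\tau=\tau(\FF)$.
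\begin{enumerate}
\item If $\tau=0$, then $\Pi$ is in $\po$.
\item If $\tau=\infty$, then, under rSH, $\Pi$ has no randomized polynomial-time $2^{n^c}$-approximation algorithm for any constant $c$.
\item Otherwise, $\tau=n^k/(\log n)^{j/2}$ for integers $k\ge2$ and $j\ge0$, and $\Pi$ has a randomized polynomial-time $2^{O(\tau)}$-approximation algorithm. Under rSH, it has none of ratio $2^{\tau/(\log n)^{\varepsilon}}$ for any $\varepsilon>0$.
\end{enumerate}
In (3), the pairs $(k,j)$ that occur are exactly those with $j\le2k-3$ for $\tau^*$, and those with $j\le2k-2$ for $\tau$.
\end{theorem}

Here $\po$ is the class of optimization problems solvable exactly in polynomial time. The quantities $\tau(\FF)$ and $\tau^*(\FF)$ are given by an explicit formula in Section \ref{sec:steps}. Item (1) is essentially due to \cite{CCJK06}; our main contribution is item (3).

For an example, take $2\le r\le k$ and put
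\[
f_{k,r}(x_1,\ldots,x_k)=
\begin{cases}2^{x_1\oplus x_2}&\text{if }x_2=\cdots=x_r,\\0&\text{otherwise.}\end{cases}
\]
With or without free unary constraints, $\{f_{k,r}\}$ has $\tau=n^k/(\log n)^{r-3/2}$. Adding the relation $Implies$, that is $x\le y$, changes this to $n^k/(\log n)^{r-2}$. The powers of the logarithm have a simple origin. Zero values tie variables together, and polynomial time suffices to guess the values of $\log n$ large groups of tied variables. Few constraints can have several tied arguments inside one of the remaining small groups.

The lower bounds are proved with \emph{templates}. These are weighted instances on about $\log n$ variables, which we expand into unweighted instances on $n$ variables. The sources of the other ideas are named where they are used.

\section{Formal Definitions and Basic Tools}

Logarithms have base two, $L=\log n$, and $K$ is the largest arity in $\FF$. Implied constants may depend on $\FF$. Randomized algorithms succeed with probability at least $3/4$. We discard constraints that are identically zero, because any instance using one is trivial.

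\subsection{Steps, Squares, and the Threshold}\label{sec:steps}

The \emph{support} of $f$ is $R_f=\{x\mid f(x)>0\}$. An assignment \emph{satisfies} an instance if its measure is positive. A relation is \emph{Horn}, \emph{dual Horn}, \emph{bijunctive}, or \emph{affine} if it is closed under coordinatewise $\wedge$, $\vee$, ternary majority, or ternary parity, respectively. It is a \emph{lattice} if it is Horn and dual Horn. It is \emph{2-affine} if it is a conjunction of constants, equalities ($EQ$), and disequalities ($XOR$). We say that $\FF$ has one of these properties if all its supports do.

Consider the coordinates that are not constant on $R_f$. Two of them, $i$ and $j$, are in the same \emph{block} if $x_i\oplus x_j$ is constant on $R_f$. We write $z^A$ for $z$ with the coordinates in $A$ flipped. Let $f$ have arity $a$.

\begin{itemize}
\item A \emph{step} of $f$ is a pair $x,x'\in R_f$ with $f(x)<f(x')$. Its \emph{width} $w$ is the Hamming distance between $x$ and $x'$, and its \emph{strength} is $n^a/L^{w-1}$. It is \emph{rising} if $x\le x'$ and \emph{falling} if $x\ge x'$.
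\item A \emph{square} of $f$ consists of four tuples $z,z^A,z^B,z^{A\cup B}\in R_f$, where $A$ and $B$ are distinct blocks and
\[
f(z)f(z^{A\cup B})\ne f(z^A)f(z^B).
\]
Its \emph{strength} is $n^a/L^{|A|+|B|-2}$. If $R_f$ is a lattice, we choose $z$ to be zero on $A\cup B$. The square is then \emph{repulsive} if the left side is the smaller one, and \emph{attractive} otherwise.
\end{itemize}

Expressions $n^a/L^b$ are compared by their growth. Let $S$, $S^\uparrow$, $S^\downarrow$, $Q$, and $Q^-$ be the largest strengths in $\FF$ of a step, a rising step, a falling step, a square, and a repulsive square, respectively. An empty maximum is $0$. For $b\in\{0,1\}$, put $Z_b=\infty$ if some $f\in\FF$ has $f(b,\ldots,b)=0$. Otherwise, $Z_b$ is the largest $n^a$ such that some $f\in\FF$ of arity $a$ has $f(b,\ldots,b)<\max f$.

\begin{center}
\begin{tabular}{l|l}
condition on $\FF$ & bound\\\hline
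none & $\min(Z_0,Z_1)$\\
Horn & $S^\uparrow$\\
dual Horn & $S^\downarrow$\\
bijunctive, or affine & $S$\\
lattice & $Q^-$\\
2-affine & $Q/\sqrt L$
\end{tabular}
\end{center}
We define $\tau(\FF)$ as the least bound whose condition holds. We define $\tau^*(\FF)$ in the same way from the last two rows only, and set it to $\infty$ if neither condition holds.

A relation is \emph{definable} if it is obtained from the supports and the constants $0,1$ by conjunction and existential quantification. Equality is not given for free. We use the following results of Schaefer \cite{Sch78}. If $\FF$ is Horn, dual Horn, bijunctive, or affine, then a satisfying extension of a partial assignment can be found in polynomial time whenever one exists. In the Horn case we can find the least one. If $\FF$ has none of the four properties, then every relation is definable; if moreover $Z_0=Z_1=\infty$, then satisfiability is NP-hard.

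A bijunctive relation is the conjunction of its projections onto at most two coordinates. Consequently, a lattice is the family of up-sets of a partial order on its blocks. In a 2-affine relation, the blocks can be flipped independently.

\begin{lemma}\label{define}
\begin{enumerate}
\item If $\FF$ is not dual Horn, then $NAND$ or $XOR$ is definable. If $\FF$ is neither Horn nor dual Horn, then $XOR$ is definable.
\item Suppose that $XOR$ is definable and that $\FF$ is bijunctive or affine, but not 2-affine. Then $NAND$ or the relation $z=x\oplus y$ is definable.
\item If $\FF$ is a lattice but not 2-affine, then $Implies$ is definable. If $\FF$ is 2-affine but not a lattice, then $XOR$ is definable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $u,u'\in R_f$ with $u\vee u'\notin R_f$. Fix the coordinates on which they agree, and identify the others according to the pair $(u_i,u_i')$. The result contains $01$ and $10$ but not $11$. Dually, a non-Horn support gives $OR$ or $XOR$, and $OR\wedge NAND=XOR$.

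(2) A bijunctive relation that is not 2-affine has a binary projection with three tuples. Negating arguments turns it into $NAND$. An affine relation that is not 2-affine satisfies an equation on an inclusion-minimal set of at least three coordinates. Project onto this set, fix all but three coordinates, and negate one if necessary.

(3) In both cases the required relation is a binary projection of a support.
\end{proof}

\subsection{Three Hard Estimation Problems}

Call $P(y)=\sum_{i<j}J_{ij}y_iy_j+\sum_ih_iy_i$, with $y\in\{0,1\}^m$, \emph{normalized} if all $J_{ij}\ge-1$ and $|h_i|+\sum_{j\ne i}|J_{ij}|\le m$ for every $i$. Here $J_{ji}=J_{ij}$, and coefficients are rationals of $O(\log m)$ bits.

\begin{lemma}\label{hard}
Assume rSH. There are constants $d,\gamma>0$ such that, for every $\varepsilon\in(0,1)$, none of the following can be estimated in randomized time $2^{m^{1-\varepsilon}}$:
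\begin{enumerate}
\item[(a)] the maximum cut, or the independence number, of an $m$-vertex graph of maximum degree at most $d$, within $\pm\gamma m$;
\item[(b)] the maximum of a normalized $P$ with no positive $J_{ij}$, within $\pm m^{3/2-\varepsilon}$;
\item[(c)] the maximum of a normalized $P$ with at most $m$ positive $J_{ij}$, within $\pm m^{2-\varepsilon}$.
\end{enumerate}
\end{lemma}

Part (a) is known. It combines Dinur's PCP theorem, which has polylogarithmic size overhead \cite{Din07}, with the linear-size reductions of \cite{PY91}; see also \cite[Sections 5 and 7]{MIT26}. Parts (b) and (c) are proved in Section \ref{sec:third}.

\subsection{Templates}

In this subsection, all members of $\FF$ have arity at least two, $k\ge2$ is an integer with $Z_0,Z_1\ge n^k$, and $m\le L^{O(1)}$.

A \emph{template} is a satisfiable instance on $O(m)$ variables in which the constants $0,1$ may occur as arguments and every constraint has a weight $\omega\ge0$. Its \emph{value} $\val$ is the maximum of $\sum\omega\log f$ over satisfying assignments. Thus any definable relation can be imposed by constraints of weight zero. A template is \emph{$c$-admissible} if:
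\begin{enumerate}
\item[(T1)] a constraint of arity $a$ with $w$ non-constant arguments has weight at most $cn^a/m^w$, and has weight zero if $a<k$;
\item[(T2)] the total weight $W$ is at most $cn^k$;
\item[(T3)] if a constraint of positive weight repeats a variable, then $EQ$ is definable.
\end{enumerate}

The next lemma removes both the weights and the constants. Its proof is also in Section \ref{sec:third}.

\begin{lemma}\label{template}
Let $c>0$ be sufficiently small. Given a $c$-admissible template, one can compute in randomized time $n^{O(1)}$ an instance $H$ of $\mpc(\FF)$ on $n$ variables and a number $B$ such that, with probability $1-o(1)$,
\[
\log\mathrm{opt}(H)=B+\val\pm O(n^{k-1/(4K)}).
\]
\end{lemma}

\section{Proof of the Main Theorem}

\subsection{First Step: The Algorithms}

We begin by showing that each row of the table is attained.

\begin{proposition}\label{upper}
If $\FF$ meets the condition of a row with a finite bound $\sigma$, then $\mpc(\FF)$ has a randomized polynomial-time $2^{O(\sigma)}$-approximation algorithm. It is in $\po$ when $\sigma=0$. For the last two rows, the same holds for $\mpc^*(\FF)$.
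\end{proposition}

The three rows involving steps rest on a sampling lemma. Its proof combines a leave-out argument in the style of \cite{HLW94} with a pruning argument familiar from extremal set theory \cite{Fur83}.

Fix $X\subseteq\{0,1\}^n$ and $x\in X$. For every $T\subseteq[n]$, fix some $y^T\in X$ that agrees with $x$ on $T$. For $e\in[n]^K$, write $x_e=(x_{e_1},\ldots,x_{e_K})$ and $I(T,e)=\{i\mid x_{e_i}\ne y^T_{e_i}\}$. Call $(T,e)$ \emph{$w$-good} if there is a chain
\[
I(T,e)=I_0\supseteq I_1\supseteq\cdots\supseteq I_l=\emptyset
\]
such that each $|I_j\setminus I_{j+1}|<w$ and each $(x_e)^{I_j}$ belongs to $\{y_e\mid y\in X\}$.

\begin{lemma}\label{sample}
Let $1\le w\le K$. Let $T$ consist of $K(N-1)$ independent uniform samples from $[n]$, and let $e\in[n]^K$ be uniform and independent of $T$. Then $(T,e)$ fails to be $w$-good with probability at most $4^K/N^{w-1}$.
\end{lemma}

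\begin{proof}
We may assume $w\ge2$. Draw a $K\times N$ array $(u_{i,b})$ of independent uniform elements of $[n]$. For $a\in[N]^K$, let $e(a)=(u_{1,a_1},\ldots,u_{K,a_K})$, and let $T(a)$ consist of the entries in the other cells. Each pair $(T(a),e(a))$ has the distribution in the statement. Fix the array and a set $I\subseteq[K]$. It suffices to show that at most $2^KN^{K-w+1}$ indices $a$ have $I(T(a),e(a))=I$ and are not $w$-good.

From these indices, repeatedly delete one that is the only remaining index with its values outside some set $V\subseteq[K]$ of size $w-1$. A choice of $V$ and of the values outside $V$ causes at most one deletion. So there are at most $2^KN^{K-w+1}$ deletions.

Suppose that some $a$ survives. For a survivor $a'$, put $I'=\{i\in I\mid a'_i=a_i\}$. If $a_i\ne a'_i$, then $u_{i,a_i}\in T(a')$. Hence the restriction of $y^{T(a')}$ to $e(a)$ is exactly $(x_{e(a)})^{I'}$.

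Start with $a'=a$. While $|I'|\ge w$, choose $V\subseteq I'$ of size $w-1$ and move to a different survivor that agrees with $a'$ outside $V$. This removes between $1$ and $w-1$ elements from $I'$ and adds none. Once $|I'|<w$, pass to $\emptyset$, which is witnessed by $x$. The resulting chain shows that $a$ is $w$-good, a contradiction.
\end{proof}

We also need two known algorithms.

(A) Call $f$ \emph{log-supermodular} if $f(x\wedge y)f(x\vee y)\ge f(x)f(y)$ for all $x,y$. A product of such rational constraints of bounded arity can be maximized in polynomial time, by submodular minimization over a ring family \cite{Sch00}. To make the logarithms rational, add $\eta(\sum_ix_i)^2$ to each $\log f$ and round within $\eta/4$. This preserves supermodularity. For $\eta=2^{-\mathrm{poly}}$, it also preserves strict inequalities between measures.

(B) Let $K\ge2$ be fixed. Given a function $\phi_e:\{0,1\}^K\to[0,1]$ for every $K$-subset $e$ of $[n]$, one can maximize $\sum_e\phi_e(x_e)$ within $O(\varepsilon n^K)$ in randomized time $2^{O(1/\varepsilon^2)}n^{O(1)}$ \cite{MS08,Yar14}. We use $\varepsilon=1/\sqrt L$. Fractional tables reduce to Boolean ones by independent rounding, with error $O(n^{(K+1)/2})$ on all assignments.

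\begin{proof}[Proof of Proposition \ref{upper}]
We may assume that the instance is satisfiable. For the first row, the constant assignment $b$ loses a bounded factor on $O(Z_b)$ constraints and nothing on the others.

\smallskip\noindent[Case: Horn, dual Horn, bijunctive, or affine]
Sample $T$ as in Lemma \ref{sample}, with $N=\lceil L\rceil$. For each of the $n^{O(1)}$ assignments to $T$, compute a satisfying extension if there is one. For the Horn row take the least extension, and for the dual Horn row the greatest. Output the best assignment found.

Let $X$ be the set of satisfying assignments, let $x$ be optimal, and let $y^T$ be the extension found for $x|_T$. In the Horn row, $y^T\le x$. Let $f$ have arity $a$, and let $w$ be the least width of a rising step of $f$. If there is no such step, then $y^T$ loses nothing on $f$. Otherwise, consider an occurrence of $f$ whose scope is the beginning of a tuple $e$ with $(T,e)$ $w$-good. The chain descends within $R_f$ by moves of width less than $w$, so $f$ never decreases along it. By Lemma \ref{sample}, the expected number of occurrences on which $y^T$ is worse than $x$ is $O(n^a/L^{w-1})=O(S^\uparrow)$. Each loses a bounded factor, and Markov's inequality gives the claim.

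The dual Horn row is symmetric. For the bijunctive and affine row, let $w$ be the least width of any step of $f$. Then $f$ is constant along the chain.

\smallskip
For the last two rows, join two variables whenever they occupy the same block of some occurrence of a constraint. In a satisfying assignment, one bit determines each connected component. Call a component \emph{large} if it has more than $n/L$ variables, and \emph{small} otherwise. We try all of the at most $2^L=n$ choices for the large components.

\smallskip\noindent[Case: lattice]
For each pair of blocks $A,B$ of $f$ that carries a repulsive square, choose $i\in A$ and $j\in B$, and multiply $f$ by $C^{x_ix_j}$. For a large integer $C$, the result has no repulsive square. It is then log-supermodular: take maximal chains from $x\wedge y$ to $x$ and to $y$, which flip one block at a time, and multiply the inequalities for the cells of the grid formed by their joins.

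If $A$ or $B$ lies in a large component, the new factor is unary after our guess, and we cancel it. The number of occurrences with both $A$ and $B$ in small components is at most $n^a/L^{|A|+|B|-2}=O(Q^-)$, where $a$ is the arity of $f$. So we have changed the measure by a factor of at most $2^{O(Q^-)}$. Now apply (A).

\smallskip\noindent[Case: 2-affine]
Let $y_c$ be the bit of a small component $c$ whose value is not forced. These bits can be chosen independently. Put $p_c=|c|/n$, so that $p_c\le1/L$ and $\sum_cp_c\le1$.

On $R_f$, write $\log f$ as a multilinear polynomial in one bit per block. Any two blocks that occur in a common monomial carry a square, because the corresponding mixed difference is not identically zero. If $Q=0$, the components can therefore be optimized separately.

Otherwise, consider a monomial, and specify that its blocks $A_1,\ldots,A_l$, with $l\ge2$, lie in the unfixed components $c_1,\ldots,c_l$, while its other blocks are fixed. The number of occurrences of $f$ that fit this description is at most
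\[
n^a\prod_ip_{c_i}^{|A_i|}\le\frac{n^a}{L^{|A_1|+|A_2|-2}}\prod_ip_{c_i}=O\Bigl(Q\prod_ip_{c_i}\Bigr).
\]
Terms in which two $c_i$ coincide contribute $O(Q\sum_cp_c^2)=O(Q/L)$ in total, and we drop them. After expanding negated bits, the logarithm of the measure is, up to a constant,
\[
\sum_ch_cy_c+Q\sum_{2\le|D|\le K}g_D\prod_{c\in D}p_cy_c,\qquad |g_D|=O(1).
\]
Flipping $y_c$ changes the second sum by $O(Qp_c)$. Fix, according to the sign of $h_c$, every $y_c$ for which $|h_c|$ exceeds this bound. What remains has the same form, with $|h_c|=O(Qp_c)$.

Replace each $y_c$ by the average of $|c|$ new Boolean variables. By multilinearity the maximum is unchanged, and averages can be rounded back without loss. A monomial of degree $l$ now has coefficient $O(Q/n^l)$. Pad to $n$ variables and spread each monomial evenly over the $K$-sets containing it. After shifting and scaling, (B) applies and gives error $O(Q/\sqrt L)$.
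\end{proof}

The matching lower bound is our key claim.

\begin{proposition}\label{key}
Assume rSH. Suppose that all members of $\FF$ have arity at least two and that $0<\tau(\FF)<\infty$. Then, for every $\varepsilon_0>0$, $\mpc(\FF)$ has no randomized polynomial-time approximation algorithm of ratio $2^{\tau(\FF)/L^{\varepsilon_0}}$.
\end{proposition}

Before proving it, we derive the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{upper} gives all the algorithms. For $\mpc(\FF)$, the lower bounds follow from Proposition \ref{key} and, when $\tau(\FF)=\infty$, from Schaefer's theorem.

For $\mpc^*(\FF)$, take $K'>K$. Let $\FF'$ consist of the non-unary members of $\FF$ and of $2^{x_1}$ and $2^{-x_1}$, both regarded as constraints of arity $K'$. The new constraints have full support and no squares, and they make each of $Z_0,Z_1,S,S^\uparrow,S^\downarrow$ at least $n^{K'}$. Hence $\tau(\FF')=\tau^*(\FF)$ if the latter is finite, and $\tau(\FF')\ge n^{K'}$ otherwise. By collecting unary factors, an instance over $\FF'$ becomes an instance of $\mpc^*(\FF)$ with the same variables and measure. Since $K'$ is arbitrary, both lower bounds follow.

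The restrictions on $j$ hold because $w\le a$ for steps and $|A|+|B|\le a$ for squares. The sets $\{f_{k,r}\}$ and $\{f_{k,r},Implies\}$ have $Q=Q^-=n^k/L^{r-2}$, and their other five parameters are at least $n^k$. Both are lattices, and only the first is 2-affine. They therefore give $j=2r-3$ and $j=2r-4$. Finally, $NAND$ together with $[x_1=\cdots=x_k]\,2^{x_1}$ has $\tau=S^\uparrow=n^k/L^{k-1}$.
\end{proof}

\subsection{Second Step: The Lower Bound}

\begin{proof}[Proof of Proposition \ref{key}]
Write $\tau=\tau(\FF)=n^k/L^{j/2}$. Since $Z_0,Z_1\ge\tau$, we have $Z_0,Z_1\ge n^k$. Fix a small $\varepsilon>0$. Given an input of size $m$ to 3SAT or to a problem of Lemma \ref{hard}, put $n=\lceil2^{m^{1-2\varepsilon}}\rceil$. For $\sigma=n^a/L^b$, write $\sigma[m]=n^a/m^b$. For large $m$, this substitution preserves the order of such expressions.

We shall build an admissible template such that an estimate of its value within $c'\tau[m]m^{-\varepsilon}$ solves the given problem, for some constant $c'>0$. This suffices. Indeed, $\tau[m]m^{-\varepsilon}=\tau/L^{O(\varepsilon)}$. For small $\varepsilon$, this dominates both $\tau/L^{\varepsilon_0}$ and the error in Lemma \ref{template}. An algorithm of the stated ratio would thus solve the given problem in time $n^{O(1)}\le2^{m^{1-\varepsilon}}$.

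Below, $c$ is a sufficiently small constant, and known additive constants are ignored. Weights can be rounded to integers at a negligible cost of $L^{O(1)}$. We use two kinds of terms.

\smallskip\noindent\emph{Linear terms.}
Take a strongest rising step. Substitute a variable $y$ at the coordinates that change, and constants elsewhere. The logarithm of the resulting constraint is a positive multiple of $y$. Within (T1), this realizes $hy$ for $0\le h\le O(cS^\uparrow[m]/m)$, using weight $O(h)$.

No tuple of the support lies strictly between the ends of this step, since it would give a narrower rising step. So if the width exceeds one, then $EQ$ is definable, as (T3) requires. Falling steps give negative coefficients in the same way. If $XOR$ is definable, then so is $EQ$, and we give every variable a negated companion. A strongest step then realizes both signs, up to $O(cS[m]/m)$.

\smallskip\noindent\emph{Quadratic terms.}
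Take a square of strength $\sigma$. Substitute $y$ on $A$, $y'$ on $B$, and constants elsewhere. If $\FF$ is a lattice, this realizes $Jyy'$ for $|J|\le O(c\sigma[m]/m^2)$, where $J<0$ for a repulsive square and $J>0$ for an attractive one. If $XOR$ is definable, negated companions let us start from any corner of the square, so both signs are available. The weight is $O(|J|)$, and linear terms of size $O(|J|)$ in $y$ and $y'$ appear as well. A block with two coordinates defines $EQ$ or $XOR$, so (T3) holds.

\smallskip
In Cases 2 and 3 we use only strengths that are at least $\tau$. These belong to constraints of arity at least $k$, as (T1) requires.

\smallskip\noindent[Case 1: $\FF$ is not Horn, dual Horn, bijunctive, or affine]
By symmetry, let $\tau=Z_0=n^k$. Choose $f$ of arity $k$ and a tuple $z$ with $f(z)>f(0,\ldots,0)>0$. Let $z$ have $w$ ones. Every relation is definable. Given a 3CNF formula of size $m$, impose that $y_1=\cdots=y_m$ and that $y_1=1$ implies every clause. Apply $f$ in all $m^w$ ways with variables $y_i$ at the ones of $z$ and the constant $0$ elsewhere, each time with weight $cn^k/m^w$. The template is satisfiable, and its value is larger by $\Theta(n^k)$ exactly when the formula is satisfiable.

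\smallskip\noindent[Case 2: $\FF$ has one of the four properties, but is neither a lattice nor 2-affine]
Suppose first that $XOR$ is definable. Then $\FF$ is neither Horn nor dual Horn, so it is bijunctive or affine, and $\tau\le S$. Lemma \ref{define}(2) provides $NAND$ or ternary parity. If $XOR$ is not definable, then by Lemma \ref{define}(1) and symmetry we may assume that $\FF$ is Horn and not dual Horn. Then $\tau\le S^\uparrow$, and $NAND$ is definable.

Either way, we can realize linear terms with coefficient $c\tau[m]/m$. With $NAND$, express the independence number of a bounded-degree graph. With parity, express its maximum cut as the maximum of $\sum z_{uu'}$ subject to $z_{uu'}=y_u\oplus y_{u'}$ on the edges. The total weight is $O(c\tau[m])$, and Lemma \ref{hard}(a) applies.

\smallskip\noindent[Case 3: $\FF$ is a lattice or 2-affine]
If $\FF$ is a lattice, put $\sigma=Q^-$; here $\tau\le S^\uparrow,S^\downarrow$. Otherwise, put $\sigma=Q$; here $XOR$ is definable and $\tau\le S$. In both situations, negative quadratic terms are available at strength $\sigma\ge\tau$, and linear terms of both signs are available at strength at least $\tau$. We also use the linear terms to cancel those produced by the squares. There are three possibilities.

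(i) $\tau\le\sigma/L$. Realize the cut polynomial $\sum_{uu'}(y_u+y_{u'}-2y_uy_{u'})$ of a bounded-degree graph, multiplied by $c\tau[m]/m\le c\sigma[m]/m^2$. The total weight is $O(c\tau[m])$. Apply Lemma \ref{hard}(a).

(ii) $\tau=\sigma/\sqrt L$. Strengths of steps contain only integral powers of $L$, so the linear terms have strength at least $\sigma$. Realize a polynomial from Lemma \ref{hard}(b), multiplied by $c\sigma[m]/m^2$. By normalization, the required linear coefficients are $O(c\sigma[m]/m)$, and the total weight is $O(c\sigma[m])=O(cn^k)$. The error $m^{3/2-\varepsilon}$ becomes $c\tau[m]m^{-\varepsilon}$.

(iii) $\tau=\sigma$. Then $\FF$ is a lattice. We realize a polynomial from Lemma \ref{hard}(c), again multiplied by $c\sigma[m]/m^2$. The error $m^{2-\varepsilon}$ becomes $c\tau[m]m^{-\varepsilon}$. The only new task is to realize at most $m$ positive terms $Jy_iy_j$, each with $J\le c\sigma[m]/m$.

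If $Implies$ is definable, replace such a term by $Jz$ for a new variable $z$ with $z\le y_i$ and $z\le y_j$. Otherwise, $\FF$ is 2-affine by Lemma \ref{define}(3). Then $Q/\sqrt L\ge\tau=Q^-$, which forces $Q\ge LQ^-$. A strongest square is therefore attractive, and it suffices because $Q[m]/m^2\ge\sigma[m]/m$.
\end{proof}

\subsection{Third Step: The Two Remaining Lemmas}\label{sec:third}

Part (b) of Lemma \ref{hard} uses the embedding of $\ell_2$ into $\ell_1$ by random signs. Embeddings of this kind have been used to prove hardness for matrix norms \cite{BGGLT19}. Here we need the coefficients to stay bounded.

\begin{proof}[Proof of Lemma \ref{hard}(b)]
Take a graph from (a) with $v$ vertices and edge set $E$. For $i=1,\ldots,R$, where $R=Cv$, choose independent uniform signs $g^i_{uu'}$ and put
\[
\ell_i(x)=\tfrac12\sum_{uu'\in E}g^i_{uu'}(x_u-x_{u'}),\qquad x\in\{\pm1\}^v.
\]
Then $\E|\ell_i(x)|=\mu(\mathrm{cut}(x))$, where $\mu(t)$ is the expected absolute value of a sum of $t$ random signs. The function $\mu$ is nondecreasing, and $\mu(t)^2=(2/\pi+o(1))t$.

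By McDiarmid's inequality, $\sum_i|\ell_i(x)|$ deviates from its mean by more than $\eta R\sqrt{|E|}$ with probability at most $2e^{-\eta^2R/2}$. For $C$ large in terms of $\eta$, with high probability this happens for no $x$. The bilinear form $\sum_is_i\ell_i(x)$ in signs $s,x$ has coefficients of size at most $d/2$, and its maximum is then
\[
R\,\mu(\text{maximum cut})\pm\eta R\sqrt{|E|}.
\]
For small $\eta$, an estimate of this maximum within $o(v^{3/2})$ gives the maximum cut within $\gamma v$.

Replace each of the $v+R$ signs by a difference $y_j-y'_j$ of Boolean variables, and subtract $d\bigl(\sum_j(y_j+y'_j-1)\bigr)^2$. By multilinearity the maximum does not increase, and it is still attained with $y'_j=1-y_j$. All quadratic coefficients are now negative and $O(1)$, and all linear coefficients are $O(v)$. Division by a constant gives a normalized polynomial in $m=\Theta(v)$ variables.
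\end{proof}

Part (c) resembles the hardness of bisection and densest-subgraph problems \cite{Fei02,Kho06,Ras26}. We need a worst-case reduction of almost linear size, but we can afford a relative gap of $m^{-\varepsilon}$. We use local decoding along random curves, as in private information retrieval \cite{CGKS98}. Because the queries are pairwise independent, the concave part of the test is spread evenly over all pairs of variables.

\begin{proof}[Proof of Lemma \ref{hard}(c)]
Again take a graph from (a), with $v$ vertices and edge set $E\ne\emptyset$. Fix an integer $s>14/\varepsilon$ and put $h=\lceil v^{1/s}\rceil$. Let $\mathbb F$ be a field of characteristic two with $2sh+1<|\mathbb F|\le4sh+2$. Identify the vertices with distinct points of a grid of side $h$ in $\mathbb F^s$. Put $M=|\mathbb F|^s=\Theta(v)$ and $q=2(|\mathbb F|-1)=\Theta(v^{1/s})$.

Consider the following test of a table $z:\mathbb F^s\to\{0,1\}$. Choose a random edge. For each of its two ends $u$, independently choose $a,b\in\mathbb F^s$ and read $z(u+\lambda a+\lambda^2b)$ for all $\lambda\ne0$. Let $Y$ be the integer sum of the $q$ bits read. We claim that
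\begin{equation}\label{eq:test}
\max_z\Pr[Y\text{ is odd}]=\text{maximum cut}/|E|.
\end{equation}
Given $z$, label each vertex independently by the parity of $z$ along a random curve. The expected fraction of cut edges is $\Pr[Y\text{ is odd}]$. Conversely, extend a Boolean labeling to a polynomial $G$ of degree less than $h$ in each variable. Along a curve, $G$ has degree less than $|\mathbb F|-1$, so its values sum to zero. Thus $G(u)=\sum_{\lambda\ne0}G(u+\lambda a+\lambda^2b)$. Composing $G$ with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends $1$ to $1$ gives a table whose parities always reproduce the labeling. This proves \eqref{eq:test}.

Let $\rho=\frac1M\sum_pz(p)$. The $q$ queries are uniform and pairwise independent. Hence $\E Y=q\rho$ and $\E Y^2=q\rho+q(q-1)\rho^2$. For integers $0\le Y\le q$,
\[
[Y\text{ is odd}]=2Y-Y^2+4\sum_{l=1}^q\max(Y-2l,0).
\]
It follows that
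\[
\Pr[Y\text{ is odd}]=q\rho-q(q-1)\rho^2+4\,\E\sum_{l=1}^q\max(Y-2l,0).
\]

Sample $R=Cq^4M$ independent tests, with sums $Y_1,\ldots,Y_R$. Introduce Boolean variables $y_{t,l}$ and put
\[
P_0(z,y)=q\rho-q(q-1)\rho^2+\frac4R\sum_{t=1}^R\sum_{l=1}^qy_{t,l}(Y_t-2l).
\]
Maximizing over $y$ replaces the expectation above by an empirical mean of quantities in $[0,q^2]$. By Hoeffding's inequality and a union bound over the $2^M$ tables, $\max P_0$ is within any prescribed constant of \eqref{eq:test} with high probability, provided that $C$ is large. By the Chernoff bound, with high probability every position occurs in $O(q^5)$ tests, and so is read $O(q^6)$ times.

In $M^2P_0$, the negative quadratic coefficients all equal $-2q(q-1)$. At most $Rq^2$ quadratic coefficients are positive. For each variable, the absolute values of the coefficients involving it sum to $O(q^2M)$. Divide by a suitable multiple of $q^2$, and add dummy variables to reach $m=M+Rq+Rq^2=O(q^6M)$. This gives a polynomial of the kind required in (c).

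An error of $m^{2-\varepsilon}$ in its maximum is an error of $O(q^{14}v^{-\varepsilon})=o(1)$ in $\max P_0$. Moreover, $m^{1-\varepsilon}\le v^{1-\varepsilon/2}$ for large $v$. An algorithm for (c) would therefore contradict (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{template}]
Delete the constraints without variables, which only shift the value. Let $\Gamma$ consist of all supports $R_f$ and, for each $f$ of arity at least $k$, the set $O_f$ of maximizers of $f$. Since $Z_0,Z_1\ge n^k$, some relation in $\Gamma$ omits the all-zero tuple and some relation omits the all-one tuple. We make three additions to the template.
\begin{itemize}
\item If $EQ$ is definable, then for every original variable $y$ add a definition of $EQ(y,y)$, with fresh auxiliary variables and weight zero.
\item For all $f\in\FF$ and $z\in R_f$, add the variable-free constraint $f(z)$ with weight zero. Call it an \emph{anchor} if $f$ has arity at least $k$ and $z\in O_f$.
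\item Suppose that all relations in $\Gamma$ are closed under complementation $z\mapsto\bar z$, but $f(z)>f(\bar z)$ for some $z$ and some $f$ of arity at least $k$. Give one such constraint $f(z)$ the weight $CW$, for a large constant $C$. We call it the \emph{tie-breaker}. It is not an anchor, since $O_f$ is closed under complementation.
\end{itemize}

Distribute $n$ variables into a \emph{cloud} of size $\Theta(n/m)$ for each template variable and a \emph{pool} of size $\Theta(n)$ for each of the two constants. A \emph{copy} of a constraint is obtained by replacing every argument, separately, by a member of its cloud or pool. Put all copies of the anchors into $H$. For any other constraint, of weight $\omega$, include its copies independently, so that $\omega+n^{3/2}$ of them are expected. There are enough copies by (T1), (T2), and the fact that all arities are at least two.

For an assignment $x$, let $\Lambda(x)$ be the sum, over template constraints, of $\omega$ times the average of $\log f$ over all copies. Here we read $\log0$ as $0$. With probability $1-o(1)$, every $x$ that satisfies $H$ has the following two properties.
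\begin{enumerate}
\item[(E1)] For each template constraint, at most an $n^{-1/3}$ fraction of all its copies vanish at $x$.
\item[(E2)] The logarithm of the product of the sampled copies is $\Lambda(x)\pm n^{k-1/2}L^{O(1)}$.
\end{enumerate}
For (E1), a larger fraction is missed with probability at most $\exp(-n^{7/6})$. For (E2), use Bernstein's inequality with variance $O(n^k)$, and note that $3/2\le(k+1)/2\le k-1/2$. In both cases, take a union bound over the $2^n$ assignments and the $L^{O(1)}$ template constraints.

Let $B_1$ be the logarithm of the product of all copies of anchors when the pools have their intended values. Let $B_2$ be $CW\log f(z)$ if there is a tie-breaker, and $0$ otherwise. Set $B=B_1+B_2$. Copying an optimal template assignment onto the clouds and pools proves the required lower bound on $\log\mathrm{opt}(H)$.

For the upper bound, let $x$ satisfy $H$. Let $\alpha$ and $\beta$ be the fractions of ones in the pools of $0$ and $1$. Define $\nu(\alpha,\beta)$ as the sum, over $R\in\Gamma$ and $z\in R$, of the probability that a random copy of the tuple $z$ takes a value outside $R$.

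If $\alpha,\beta<1$, the all-zero tuple has positive probability. If $\alpha,\beta>0$, the all-one tuple does. Hence $\nu$ vanishes only at $(0,1)$ and possibly at $(1,0)$. The second point is a zero exactly when all relations in $\Gamma$ are closed under complementation, and then $\nu(\alpha,\beta)=\nu(1-\alpha,1-\beta)$.

Let $\delta$ be the $\ell_\infty$-distance from $(\alpha,\beta)$ to the nearest zero. We claim that $\nu=\Omega(\delta)$. Take a minimal tuple of a relation that omits the all-zero tuple. Changing a single one to zero leaves the relation, so $\nu=\Omega(1-\beta)$ near $(0,1)$. Dually, $\nu=\Omega(\alpha)$ there. Symmetry handles the second zero, and compactness handles the remaining points.

By (E1), the supports contribute $O(n^{-1/3})$ to $\nu$. Each anchor has $\Omega(n^k)$ copies, and each copy outside $O_f$ loses a constant factor. Together with (E2), this bounds the logarithm of the measure of $x$ by
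\[
B_1-c_1\delta n^k+\Lambda(x)+O(n^{k-1/3}),
\]
where $c_1>0$ does not depend on $c$. Put $\eta=n^{-1/(4K)}$. Since $W\le cn^k$ and $c$ is small, it remains to prove that
\begin{equation}\label{eq:decode}
\Lambda(x)\le B_2+\val+O(W(\delta+\eta)).
\end{equation}

This is immediate when $\delta\ge1/2$, so assume $\delta<1/2$. Suppose that the nearest zero is $(1,0)$. Then $\bar x$ also satisfies $H$, and its pools are at distance $\delta$ from $(0,1)$. Without a tie-breaker, $\Lambda(x)=\Lambda(\bar x)$, because only arities at least $k$ carry weight. With a tie-breaker and large $C$, we have $\Lambda(x)\le\Lambda(\bar x)+O(W\delta)$. So we may assume that the nearest zero is $(0,1)$.

Call a value \emph{popular} in a cloud or pool if its frequency there is at least $\eta$. The intended value of each pool is popular. Since $\eta^K>n^{-1/3}$, property (E1) shows that any choice of popular values, made separately for each argument, satisfies any template constraint. In particular, if $EQ$ is definable, the cloud of an original variable has only one popular value. Otherwise we could satisfy the definition of $EQ$ with two different values.

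Now assign to each template variable, independently, the value of a random member of its cloud, conditioned on that value being popular. This assignment always satisfies the template. By (T3), a variable that is repeated in a constraint of positive weight receives a deterministic value. The arguments of such a constraint therefore have a distribution within total variation distance $O(\delta+\eta)$ of that of a random copy under $x$. Taking expectations gives \eqref{eq:decode}.
\end{proof}

This completes the proof of Theorem \ref{main}. Two matters remain open. One is the factor $(\log n)^{o(1)}$ in the exponent. The other is the case of fixed unary constraints that are not free and so can be used only once per variable. There the numerical values matter. Write constraints as lists of values, and allow the unary constraint $(1,2)$. With $(4,1,1,0)$ the problem is in $\po$, whereas $(5,4,4,0)$ has the same support and steps and expresses maximum independent set on cubic graphs.

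\end{document}
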